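# Confounder Adjustment for Extreme Quantile Treatment Effects When the Outcome Is a Block Maximum

Claude

*Autonomous unpublished manuscript*

## Abstract

Attribution studies often take a block maximum as the outcome, while confounders such as atmospheric circulation change from day to day. We ask what must be recorded about the confounders to estimate an extreme quantile treatment effect (eQTE) from $n$ blocks of $m$ independent days with proportional tails. Propensity weighting on the confounder observed on the day of the maximum returns the unadjusted effect as $m$ grows, even when every model is correct. We then determine the minimax error for three kinds of record. With daily confounders and the date of each maximum, the effective sample size is $n$. Without the date it is $n/m$. With block averages and $m^J\ll n\ll m^{J+1}$, the minimax error converges to an explicit multiple of the best $L^1$ approximation error of the inverse daily propensity score by polynomials of degree $J$. Unless this inverse is a polynomial, averages permit uniformly consistent adjustment if and only if $\log m=o(\log n)$. The estimators use only the ranks of the maxima and apply in every domain of attraction.

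## 1 Introduction

Causal questions about rare events are often asked of maxima, such as the wettest day of a season or the peak flow of a year. A common estimand is the difference between high quantiles of two potential outcomes. Firpo (2007) estimated such differences by inverse probability weighting (IPW), Zhang (2018) studied levels approaching the tail, and Deuber et al. (2024) extrapolated beyond the data. Li and Castro-Camilo (2026) embedded a generalised Pareto regression in a weighted estimating equation, called TIEE. They used it to compare precipitation maxima between two periods while adjusting for circulation. More recent work treats general tails (Miao et al., 2026) and conditional effects (Wang et al., 2026).

In this literature each outcome comes with one covariate vector that removes confounding and satisfies overlap. A maximum over $m$ days comes with $m$ such vectors, and their joint overlap deteriorates exponentially in $m$ (compare D'Amour et al., 2021). The obvious remedies are to keep the value on the day of the maximum or to keep the block average. We know of no analysis of what either achieves for an eQTE. Li and Castro-Camilo do not say how their circulation variables are matched to the maxima, and we make no claim about their estimates.

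We make three contributions. First, we show that propensity weights fitted on the days of the maxima make no asymptotic adjustment. Second, we obtain matching upper and lower bounds, for all $n$ and $m$, when daily confounders are kept with or without the date. Third, and principally, we show that block averages correct for the polynomial part of the confounding up to degree about $\log n/\log m$, and for nothing beyond it.

Section 2 gives the setting and earlier work, Section 3 constructs the estimators, and Section 4 contains the theory. Section 5 works through an example and Section 6 concludes. The lemmas are proved in Appendix A.

**A note on notation.** We fix a treatment arm $d$ containing $n$ independent blocks of length $m\ge2$. The symbol $\mathbb E$ denotes expectation within that arm, and $\|\cdot\|_j$ is the $L^j$ norm under its daily confounder law. Constants $C$ may change between occurrences. They may depend on the confounder laws, the treatment probabilities and the constants in Assumption 2, but not on $n$, $m$, the degree $J$ or the outcome distribution.

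## 2 Background

A block has a treatment $D\in\{0,1\}$, confounders $X_1,\dots,X_m\in\mathbb R^\kappa$ and daily potential outcomes $Y_{d,t}$. Put $M_d=\max_tY_{d,t}$ and $\bar\pi_d=\Pr(D=d)\in(0,1)$. We observe $M=M_D$, attained on day $T$, and write $X^*=X_T$.

**Assumption 1 (Identifiability conditions).**

(i) Given $D=d'$, the $X_t$ are independent with law $P_{d'}$.

(ii) Given $D$ and all the confounders, $Y_{d,1},\dots,Y_{d,m}$ are independent, with $Y_{d,t}\sim F_d(\cdot\mid X_t)$.

(iii) The daily propensity score $\pi_d(x)=\Pr(D=d\mid X_1=x)$ is bounded away from zero.

The eQTE is $\delta(\tau)=\theta_{1,\tau}-\theta_{0,\tau}$, where $\theta_{d,\tau}$ is the $\tau$-quantile of $M_d$ and $p=1-\tau$ is small. Write
$$P=P_d,\qquad w(x)=\frac{\bar\pi_d}{\pi_d(x)}=\frac{d(\bar\pi_0P_0+\bar\pi_1P_1)}{dP}(x).$$
We assume that $w$ is not constant, since otherwise there is no confounding.

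### 2.1 The inverse probability weighted signal

Suppose a block summary $Z$ is used as the covariate, with correct models for both the propensity score and the conditional tail. The IPW signal of TIEE then estimates $\Pr(M_d>y)$ by an empirical version of
$$\mathbb E\big[h\,\mathbf 1\{M>y\}\big],\qquad h=\frac{\bar\pi_d}{\Pr(D=d\mid Z)},\qquad \mathbb Eh=1. \tag{1}$$
The other IPW estimators cited above target the same quantity.

### 2.2 Existing approaches to aggregated data

The indicator $\mathbf 1\{M>y\}$ is a group test on $m$ days. The closest earlier work is that of Delaigle and Zhou (2015), who consistently estimate a prevalence curve from group tests with aggregated covariates; see also Linton and Whang (2002). The device of taking an $m$-th root of a transform comes from this literature. Our concern is the minimax dependence on the group size. Delaigle and Hall (2012) allow growing groups, but observe individual covariates and form the groups from them. Replacing a product of weights by a sum, as we do for undated records, parallels the estimator of Swaminathan et al. (2017) for additive rewards.

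The lower bounds use the duality between moment matching and polynomial approximation, familiar from Lepski et al. (1999) and Cai and Low (2011). They also need to quantify how little a sum reveals about one summand. Dembo et al. (2001) identified the leading eigenvalue of the relevant operator. Johnson (2020), building on Johnson and Barron (2004), bounded the next one under Poincaré and Fisher information conditions. Lemma 3 gives a bound at every order, using products of scores as in Bobkov (2024).

## 3 A framework for block maxima

Let $F(y)=\int F_d(y\mid x)\,P(dx)$, and define
$$s=s(y)=1-F(y),\qquad \lambda=\lambda(y)=1-(1-s)^m,\qquad c_y(x)=\frac{1-F_d(y\mid x)}{s}.$$
Thus $\lambda$ is the tail of the observed maxima. We repeatedly use
$$\lambda\le ms\le2\lambda\qquad\text{when }\lambda\le\tfrac12. \tag{2}$$

**Assumption 2 (Proportional tails).** Fix $b\in(0,1)$, $\rho>0$ and $B\ge2^\rho b$. The distribution $F$ is continuous, and there is a function $c$ with $|c-1|\le b$ such that $|c_y(x)-c(x)|\le Bs^\rho$ for all $x$ and all $y$ with $s>0$.

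This is the model of Einmahl et al. (2016) and Bobbia et al. (2021), with a power-law remainder. It implies $\int c\,dP=1$ and $0\le c_y\le C$. No smoothness is imposed on $c$.

### 3.1 From the quantile to a single factor

Write $p_d(y)=\Pr(M_d>y)$ and define the *confounding factor*
$$r=\int cw\,dP\in[1-b,1+b].$$

**Proposition 1.** If $0<\lambda\le1/2$, then $|p_d(y)/\lambda-r|\le C\{\lambda+(\lambda/m)^\rho\}$.

*Proof.* By Assumption 1,
$$p_d(y)=\sum_{d'}\bar\pi_{d'}\Big\{1-\Big(1-s\int c_y\,dP_{d'}\Big)^m\Big\}.$$
Since $0\le mu-\{1-(1-u)^m\}\le m^2u^2/2$ on $[0,1]$, we have $p_d(y)=ms\int c_yw\,dP+O(m^2s^2)$ and $\lambda=ms+O(m^2s^2)$. Now apply (2) and Assumption 2. ∎

The causal quantile at tail probability $p$ is therefore approximately the observed quantile at $p/r$. Adjusting for confounding amounts to estimating $r$, and the unadjusted analysis uses $r=1$.

### 3.2 Three records

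We compare three ways of recording a block:

- *dated*: $(M,T,X_1,\dots,X_m)$;
- *undated*: $(M,X_1,\dots,X_m)$;
- *averaged*: $(M,\ m^{-1}\sum_tX_t)$.

Let $\mathcal R_{\rm dat}$, $\mathcal R_{\rm und}$ and $\mathcal R_{\rm avg}$ be the corresponding values of $\inf_{\hat r}\sup\mathbb E|\hat r-r|$. The supremum runs over all $F_d(\cdot\mid\cdot)$ satisfying Assumption 2, with $P$ and $w$ known. The other arm carries no information about this kernel.

The next condition is needed only for averages.

**Assumption 3 (Regularity of the confounder law).**

(i) For some $C_P$ and all smooth $u\in L^2(P)$, $\operatorname{Var}_Pu\le C_P\int|\nabla u|^2dP$.

(ii) Some convolution power $P^{*a}$ has a density with finite Fisher information.

(iii) $P$ has a density that is bounded away from zero on some cube.

Non-degenerate Gaussian laws qualify. So does any density of bounded variation on a compact interval that is bounded away from zero there. In that case $a=3$ works, because a convolution of three densities of bounded variation has finite Fisher information (Bobkov et al., 2014). Condition (i) implies a finite exponential moment (Bobkov and Ledoux, 1997).

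### 3.3 The estimators

Fix $1\le k\le n/8$ and put $\hat\lambda=(k+1)/(n+1)$. Let $\sum'$ run over the $k$ blocks with the largest maxima. All estimates below are projected onto $[1-b,1+b]$.

For the dated record, set
$$\hat r=\frac1k\sum\nolimits'w\{X^*(i)\}. \tag{3}$$

For the other records, take a vector of features $\phi(x)$ with mean zero and a finite exponential moment under $P$. For complex $z$ near zero, define
$$S=\sum_t\phi(X_t),\qquad K(z)=\int e^{z\cdot\phi}dP,\qquad L(z)=\frac{e^{z\cdot S}}{K(z)^m},\qquad \chi(z)=\frac{\int c_ye^{z\cdot\phi}dP}{K(z)}.$$
The event $\{M\le y\}$ factorises over days, so
$$G(z):=\mathbb E\{L(z)\mid M>y\}=\frac{1-\{1-s\chi(z)\}^m}{\lambda}. \tag{4}$$
Near zero this inverts to
$$\chi=\Lambda(\lambda,G),\qquad \Lambda(\lambda,v)=\frac{1-(1-\lambda v)^{1/m}}{1-(1-\lambda)^{1/m}}.$$
For a polynomial $q$, the operator $q(\partial)$ applied to $K(\chi-1)$ at zero gives $\int q(\phi)(c_y-1)\,dP$. Since $r=1+\int w(c-1)\,dP$, we choose $q(\phi)$ to approximate $w$ and set
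$$\hat G=\frac1k\sum\nolimits'L_i,\qquad \hat r=1+q(\partial)\Big[K\{\Lambda(\hat\lambda,\hat G)-1\}\Big](0). \tag{5}$$
This is well defined because $\hat G(0)=1$, and it involves only finitely many sample moments of $S$.

For the averaged record we take $\phi(x)=x-\int x\,dP$. For the undated record we take $\phi=w-1$ and $q(t)=1+t$, which gives
$$\hat r=1+\partial_v\Lambda(\hat\lambda,1)\,\frac1k\sum\nolimits'\sum_{t=1}^m\big[w\{X_t(i)\}-1\big]. \tag{6}$$

## 4 Theoretical properties

Assumptions 1 and 2 hold throughout this section.

### 4.1 Normalised weights fail to adjust

By Proposition 1, the signal (1) is correct in the far tail only if $\mathbb E(h\mid M>y)$ is close to $r$. Under proportional tails, covariates of exceedances have limiting law $c\,dP$ (Bobbia et al., 2021). We need a version of this fact for maxima.

**Lemma 1.** For $h\in L^1(P)$ and any $y$ with $s>0$, including $y=-\infty$,
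$$\Big|\mathbb E\{h(X^*)\mid M>y\}-\int hc\,dP\Big|\le C\|h\|_1\min(s,1/m)^\rho.$$

**Theorem 1 (Normalised weights).** Let $\mathbb Eh=1$ and $0<\lambda\le1/2$.

(i) If $h\ge0$ is a function of $X^*$ and $m\ge C$, then $|\mathbb E(h\mid M>y)-1|\le Cm^{-\rho}$.

(ii) If $h$ is a function of $X_1,\dots,X_m$, then $|\mathbb E(h\mid M>y)-1|\le C\{\operatorname{Var}(h)/m\}^{1/2}$.

*Proof.* For (i), Lemma 1 at $y=-\infty$, applied to truncations of $h$, gives $1\ge(1-b-Cm^{-\rho})\|h\|_1$. Hence $\|h\|_1\le C$ for large $m$. Subtracting the lemma at $-\infty$ from the lemma at $y$ proves the claim.

For (ii),
$$\mathbb E(h\mid M>y)-1=-\lambda^{-1}\operatorname{Cov}\Big\{h,\prod_tF_d(y\mid X_t)\Big\}.$$
By the Efron–Stein inequality, the product has variance at most $m\operatorname{Var}F_d(y\mid X_1)\le Cms^2$. Apply Cauchy–Schwarz and (2). ∎

Thus weighting on $X^*$ produces $\lambda$ where $r\lambda$ is needed. Estimator (3) uses the same covariate and succeeds, because its propensity score refers to *all* days and its weights are not renormalised. Part (ii) shows that weights built from undated confounders need variance of order at least $m$ to remove any confounding.

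### 4.2 Minimax error

Define
$$\Phi(N)=\min\big\{1,\ N^{-1/2}+(Nm)^{-\rho/(1+2\rho)}\big\},\qquad e_J=\min_{\deg q\le J}\|w-q\|_1.$$
We call $N$ the effective sample size. The second term in $\Phi$ reflects the usual choice of threshold, as in Hall and Welsh (1984).

**Theorem 2 (Daily records).** Uniformly in $n\ge1$ and $m\ge2$,
$$\mathcal R_{\rm dat}\asymp\Phi(n),\qquad \mathcal R_{\rm und}\asymp\Phi(n/m).$$

**Theorem 3 (Block averages).** Suppose also that Assumption 3 holds. Then $\mathcal R_{\rm avg}\le be_0$, and for every $J\ge1$,
$$e_{J-1}\max\Big\{b\big(1-\sqrt{N_J^+}\big),\ C^{-1}\Phi(N_J^+)\Big\}\ \le\ \mathcal R_{\rm avg}\ \le\ be_J+C\,\Phi(N_J^-),$$
where $N_J^+=n(CJ/m)^J$ and $N_J^-=n(CJ^2m)^{-J}$.

The lower bounds in both theorems hold even when $F$ is known.

**Corollary 1.** Under the conditions of Theorem 3, let $n\to\infty$.

(i) If $m^J=o(n)$ and $n=o(m^{J+1})$ for a fixed $J\ge0$, then
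$$\mathcal R_{\rm avg}\longrightarrow b\,e_J.$$

(ii) If $w$ is not $P$-almost everywhere a polynomial, then $\mathcal R_{\rm avg}\to0$ if and only if $\log m=o(\log n)$.

(iii) If $w$ is a polynomial of degree exactly $J$, then $\mathcal R_{\rm avg}\asymp\Phi(n/m^J)$.

(iv) Suppose $\log\log n\ll\log m\ll\log n$ and put $J_n=\log n/\log m$. For each $\eta\in(0,1)$ there is $\eta'>0$ such that
$$\{b-o(1)\}\,e_{\lfloor(1+\eta)J_n\rfloor}\le\mathcal R_{\rm avg}\le b\,e_{\lfloor(1-\eta)J_n\rfloor}+O(n^{-\eta'}).$$

The mechanism is as follows. Given $M\le y$, the days are still independent. For $s$ of order $1/m$, this conditioning shifts each cumulant of the block sum by $O(1)$, and the first $J$ shifts determine the first $J$ moments of $c_y\,dP$. The sampling error of the $j$-th cumulant has order $(m^j/n)^{1/2}$, so that moment is visible when $m^j\ll n$. The lower bound shows that no other feature of the data does better.

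The proofs rest on three further lemmas. Write $|q|$ for the sum of the absolute values of the coefficients of $q$.

**Lemma 2 (Risk bounds).** Estimator (3) has risk at most $Ck^{-1/2}+C(k/nm)^\rho$. If $\deg q\le J$ with $J\ge1$, estimator (5) has risk at most
$$b\|w-q(\phi)\|_1+(1+|q|)(CJ^2m)^{J/2}k^{-1/2}+C\|q(\phi)\|_1(k/nm)^\rho,$$
where $C$ may also depend on $\phi$.

**Lemma 3 (What a sum reveals).** Under Assumption 3(i)–(ii), let $g\in L^2(P)$ be orthogonal to all polynomials of degree less than $J$, where $J\ge1$. For independent $X_t\sim P$ and $l\ge1$,
$$\mathbb E\big[\mathbb E\{g(X_1)\mid X_1+\dots+X_{l+1}\}^2\big]\le(CJ/l)^J\|g\|_2^2.$$

For the last lemma, fix a continuous $F$ and $s_0\in(0,1]$. Let $\int g\,dP=0$ and $\|g\|_\infty\le bs_0^\rho$, and define
$$1-F_d(y\mid x)=s+g(x)\psi(s),\qquad \psi(s)=\max\{0,\min(s,s_0-s)\}. \tag{7}$$
This is a valid kernel with marginal $F$, since $|\psi'|\le1$ and $\psi(0)=\psi(1)=0$. It satisfies Assumption 2 with $c=1+g$. Indeed, $c_y=c$ for $s\le s_0/2$, and otherwise $|c_y-c|\le bs_0^\rho\le Bs^\rho$. Let $\mathbb P_g$ be the law of one recorded block, and let $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$.

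**Lemma 4 (Information in one block).** We have
$$H^2(\mathbb P_g,\mathbb P_0)\le C\|g\|_\infty^2\,\omega\min(1,ms_0),$$
with $\omega=1$ for the dated record and $\omega=1/m$ for the undated record. For the averaged record the bound holds with $\omega=(CJ/m)^J$, under the conditions of Lemma 3.

*Proof of Theorems 2 and 3.*

**Upper bounds.** Consider a bound of the form $Ak^{-1/2}+C(k/nm)^\rho$ with $A\ge1$, and put $N=n/A^2$. If $N\ge8$, take
$$k=\lfloor nt\rfloor\ge1,\qquad t=\min\{1/8,\ m(Nm)^{-1/(1+2\rho)}\}.$$
The bound is then at most $C\{(Nt)^{-1/2}+(t/m)^\rho\}\le C\Phi(N)$. If $N<8$, the estimate $\hat r=1$ already has error at most $C\Phi(N)$. Lemma 2 gives $A=C$ for (3) and $A=C\sqrt m$ for (6), which proves the upper bounds of Theorem 2.

For averages, let $q(\phi)$ attain $e_J$, so that $\|q(\phi)\|_1\le2$. Expand it in orthonormal tensor Legendre polynomials on the cube of Assumption 3(iii). There are at most $(J+1)^\kappa$ terms, and each basis polynomial has supremum on the cube and coefficient sum at most $C^J$. Hence $|q|\le C^J$, and Lemma 2 applies with $A=(CJ^2m)^{J/2}$ and the additional term $be_J$. Finally, $r-1=\int(c-1)(w-q_0)\,dP$ for any constant $q_0$, so $\hat r=1$ has error at most $be_0$.

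**Lower bounds.** By the Hahn–Banach theorem there is $g_0$ with $|g_0|\le1$, orthogonal to the polynomials of degree less than $J$, such that $\int g_0w\,dP=e_{J-1}$. For the daily records take $J=1$, and note that $e_0>0$.

Use $g=\pm\varepsilon g_0$ in (7), with $\varepsilon\le bs_0^\rho$. The two values of $r$ are $1\pm\varepsilon e_{J-1}$. The total variation distance between the two samples is at most $\sqrt n\,H(\mathbb P_{\varepsilon g_0},\mathbb P_{-\varepsilon g_0})$. With $N=n\omega$, Le Cam's inequality and Lemma 4 give
$$\mathcal R\ge\varepsilon e_{J-1}\big[1-C\varepsilon\{N\min(1,ms_0)\}^{1/2}\big].$$
Let $\eta>0$ be a small constant. We make three choices:

- $s_0=1$ and $\varepsilon=\eta\min(1,N^{-1/2})$;
- $s_0=(Nm)^{-1/(1+2\rho)}$ and $\varepsilon=\eta s_0^\rho$, when $Nm\ge1$;
- $s_0=1$ and $\varepsilon=b$.

The first two give $\mathcal R\ge C^{-1}e_{J-1}\Phi(N)$. The third gives the remaining bound of Theorem 3, after enlarging the constant in $N_J^+$. ∎

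*Proof of Corollary 1.* For (i), use the upper bound at $J$ and the lower bound at $J+1$. For (iii), use both at $J$, noting that $e_J=0<e_{J-1}$.

For (ii), suppose first that $\log m=o(\log n)$. Then $N_J^-\to\infty$ for every fixed $J$, so $\limsup\mathcal R_{\rm avg}\le\inf_Je_J$. This infimum is zero, because polynomials are dense in $L^1(P)$ when $P$ has an exponential moment. If instead $m\ge n^\alpha$ along a subsequence, for some $\alpha>0$, choose $J>1/\alpha$. Then $N_J^+\to0$ along that subsequence, while $e_{J-1}>0$.

For (iv), $\log(CJ^2)=o(\log m)$ whenever $J=O(J_n)$. Hence $N_J^+\le n^{-\eta+o(1)}$ at $J=\lceil(1+\eta)J_n\rceil$, and $N_J^-\ge n^{\eta-o(1)}$ at $J=\lfloor(1-\eta)J_n\rfloor$. ∎

**Estimated propensity scores.** For the daily records, $P$ and $w$ need not be known. Replace $w$ by a uniformly bounded estimate $\hat w$ computed from separate data. By Lemmas 1 and 2, this adds at most $C\,\mathbb E\|\hat w-w\|_1$ to the risk. In (6), centre $\hat w$ by its mean over all $nm$ days. The centring error contributes $O\{m(nm)^{-1/2}\}$, which is within the stated rate.

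### 4.3 Consequences for the extreme quantile treatment effect $\delta(\tau)$

To compare all tail types on one scale, we measure a quantile estimate by the relative error of its exceedance probability. Put
$$\ell(\hat\theta)=\min\{1,\ |p_d(\hat\theta)/p-1|\},\qquad \epsilon_p=p+(p/m)^\rho.$$

**Proposition 2.**

(i) Let $\tilde\theta(u)$ estimate the upper $u$-quantile of the observed maxima. Let $\xi$ be the supremum of $|\lambda\{\tilde\theta(u)\}/u-1|$ over $p/(1+b)\le u\le p/(1-b)$. Then $\hat\theta=\tilde\theta(p/\hat r)$ satisfies
$$\ell(\hat\theta)\le C\{|\hat r-r|+\min(1,\xi)+\epsilon_p\}.$$

(ii) For any $\hat\theta$, the projection $\tilde r$ of $p/\lambda(\hat\theta)$ onto $[1-b,1+b]$ satisfies
$$|\tilde r-r|\le C\{\ell(\hat\theta)+\epsilon_p\}.$$

*Proof.* Both claims are trivial unless $p$ is below a small constant. In (i) we may also assume $\xi\le1$, so that $\lambda(\hat\theta)\le Cp$. Proposition 1 then gives $p_d(\hat\theta)/p=\{1+O(\xi)\}\{r+O(\epsilon_p)\}/\hat r$.

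In (ii) we may assume $\ell(\hat\theta)\le1/2$. Then $\bar\pi_d\lambda(\hat\theta)\le p_d(\hat\theta)\le3p/2$, and Proposition 1 gives $p/\lambda(\hat\theta)=\{r+O(\epsilon_p)\}[1+O\{\ell(\hat\theta)\}]$. ∎

For extreme levels $p\le1/n$, we have $\epsilon_p=o\{\Phi(n)\}$. Part (i) says that the upper bounds carry over once we add the error $\xi$ of ordinary extrapolation from block maxima (see Ferreira and de Haan, 2015). Part (ii) says that the lower bounds carry over, up to a constant, even when $F$ is known and no extrapolation is needed. They also constrain $\delta(\tau)$: with the other arm held fixed, any estimator of $\delta(\tau)$ yields an estimator of $\theta_{d,\tau}$ with the same absolute error.

If $1-F$ is regularly varying with index $-1/\gamma$, the ratio of the causal quantile to the observed one tends to $r^\gamma$ as $p\to0$. Write $r_0,r_1$ for the factors of the two arms, and suppose the treatment has no effect. By Theorem 1, weighting on $X^*$ then gives a treated-to-control quantile ratio tending to $(r_0/r_1)^\gamma$ as $m\to\infty$ and $p\to0$, although the true ratio is one.

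## 5 An example

Take the simulation design of Li and Castro-Camilo (2026) as the daily design. The pooled confounder is uniform on $(-1,1)$ and $\pi_1(x)=0.5x^2+0.25$. In the treated arm, $P$ has density $3(1+2x^2)/10$, so Assumption 3 holds, and
$$w(x)=\frac{5}{3(1+2x^2)}.$$

By symmetry $e_1=e_0$. Hence, when $n=o(m^2)$, no use of the block averages improves asymptotically on the worst-case error of the unadjusted analysis.

Let $U_j$ be the Chebyshev polynomials of the second kind and let $R=(\sqrt2+\sqrt6)/2$. Evaluating $\sum_jU_j(x)t^j=(1-2xt+t^2)^{-1}$ at $t=\pm i/R$ shows that
$$w\propto\sum_{j\ge0}(-1)^jR^{-2j}U_{2j}.$$
Since $\int_{-1}^1|U_j|=2$, truncation gives $e_J\le CR^{-J}$. For the reverse inequality, integrate $w-q$ against $U_{2j}(x)\sqrt{1-x^2}$, which is bounded by one, taking the smallest $2j>J$. Thus $e_J\asymp R^{-J}$. In the regime of Corollary 1(iv),
$$\log\mathcal R_{\rm avg}\sim-\log R\cdot\frac{\log n}{\log m},\qquad \log R\approx0.658.$$

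For longer blocks, take $\rho=1$ and $m\asymp n^{2/5}$. The three records then separate completely.

| Record | Minimax error |
|---|---|
| Dated | of order $n^{-7/15}$ |
| Undated | of order $n^{-3/10}$ |
| Averaged | converges to $be_2>0$ |

## 6 Conclusion

When the outcome is a maximum, the way the confounders are recorded determines whether an eQTE can be estimated. The propensity score should be fitted on all days. If the date of the maximum is known, the inverse score should be evaluated on that date without renormalisation. If it is not, the inverse score should be summed over the block. Averaging the confounders first leaves only an adjustment of degree about $\log n/\log m$.

The results have limits. They assume independent days and proportional tails, and the optimal $k$ depends on $\rho$. The upper bound for averages uses the daily confounder laws. In the critical windows $n\asymp m^J$, Corollary 1 does not identify a limit. For short blocks, such as a week, the inequalities remain valid, but Theorem 1 says little and the two sides of Theorem 3 need not match. Serial dependence in the confounders is the most useful extension to pursue.

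## Appendix A: Proofs of the lemmas in Section 4

Put $V_t=1-F(Y_{d,t})$ and $V_*=\min_tV_t$. The $V_t$ are independent and uniform, and $mV_*$ is stochastically smaller than a standard exponential variable.

### A.1 Proof of Lemma 1

The function $\zeta(v)=m(1-v)^{m-1}\mathbf 1\{v<s\}$ is non-increasing. Hence $\zeta(v)=\int\mathbf 1\{v<t\}\,\mu(dt)$ for a positive measure $\mu$ on $(0,s]$. Choose $y(t)$ with $1-F\{y(t)\}=t$. Summing over the day of the maximum,
$$\mathbb E[h(X^*)\mathbf 1\{M>y\}]=\mathbb E\{h(X_1)\zeta(V_1)\}=\int t\Big(\int h\,c_{y(t)}\,dP\Big)\mu(dt).$$
Moreover,
$$\int t\,\mu(dt)=\lambda,\qquad \int t^{1+\rho}\mu(dt)=(1+\rho)\lambda\,\mathbb E(V_*^\rho\mid V_*<s).$$
By Assumption 2, the difference in the lemma is at most $B(1+\rho)\|h\|_1\mathbb E(V_*^\rho\mid V_*<s)$. The last expectation is at most $s^\rho$, and also at most $\mathbb EV_*^\rho\le\Gamma(1+\rho)m^{-\rho}$. ∎

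### A.2 Proof of Lemma 2

**The threshold.** Let $y$ be the $(k+1)$-th largest maximum. Given $y$, the top $k$ blocks, in random order, are independent copies of a block conditioned on $M>y$. Also $\lambda=\lambda(y)$ has the $\mathrm{Beta}(k+1,n-k)$ law, with mean $\hat\lambda\le1/4$. Therefore
$$\mathbb E|\lambda-\hat\lambda|\le n^{-1/2},\qquad \Pr(\lambda>1/2)\le16/n,\qquad \mathbb E\lambda^\rho\le C(k/n)^\rho. \tag{8}$$
Projected estimates have error at most $2b$, so we may restrict to $\lambda\le1/2$.

For (3), the conditional variance before projection is at most $\|w\|_\infty^2/k$. The conditional bias is at most $Cs^\rho$, by Lemma 1. Together with (2) and (8), this proves the first claim.

**Estimating $G$.** For (5), let $\mathbb D=\{z:\max_j|z_j|\le\epsilon m^{-1/2}\}$ be a complex polydisc, with $\epsilon\le1$ a small constant. As $\phi$ is centred, $|K(z)-1|\le C|z|^2$ near zero. We may thus assume $|K|^{\pm m}\le2$ on $4\mathbb D$. For $z\in2\mathbb D$,
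$$\mathbb E|L(z)|^2=K(2\operatorname{Re}z)^m|K(z)|^{-2m}\le8.$$
Using $\mathbf 1\{M>y\}\le\sum_t\mathbf 1\{Y_{d,t}>y\}$ and (2),
$$\mathbb E\{|L(z)|^2\mid M>y\}\le\frac{ms}{\lambda}\|c_y\|_\infty\,\mathbb E|L(z)|^2\le C.$$
Put $\Delta=\sup_{\mathbb D}|\hat G-G|$. Cauchy's formula bounds $\Delta$ by a constant times the mean of $|\hat G-G|$ over the distinguished boundary of $2\mathbb D$. Hence
$$\mathbb E(\Delta\mid y)\le Ck^{-1/2}. \tag{9}$$

**Taking the root.** Since $\int c_y\,dP=1$ and $c_y$ is bounded, $|\chi-1|\le C\epsilon$ on $\mathbb D$. Choose $\epsilon$ so that this is at most $1/8$. On the segment from $1$ to $\chi(z)$ we have $|1-sv|\le1$. Thus (4) gives
$$|G-1|\le\frac{ms}{\lambda}|\chi-1|\le\frac14.$$
Next, write
$$\Lambda(\lambda,v)=\frac{\int_0^v(1-\lambda t)^{1/m-1}dt}{\int_0^1(1-\lambda t)^{1/m-1}dt}.$$
On $0\le\lambda\le1/2$ and $|v|\le3/2$, the denominator is at least one and $|1-\lambda t|\ge1/4$. So $\Lambda$ is analytic in $v$ and Lipschitz in $(\lambda,v)$ there, uniformly in $m$. The identity $\chi=\Lambda(\lambda,G)$ holds near zero, and therefore on all of $\mathbb D$.

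By (8) and (9), the event $\{\lambda\le1/2,\ \Delta\le1/4\}$ fails with probability at most $Ck^{-1/2}$. On this event, $f=K\{\Lambda(\hat\lambda,\hat G)-\chi\}$ is analytic on $\mathbb D$, with
$$\sup_{\mathbb D}|f|\le C(\Delta+|\hat\lambda-\lambda|).$$

**The error.** Before projection,
$$\hat r-r=q(\partial)f(0)+\int q(\phi)(c_y-c)\,dP+\int\{q(\phi)-w\}(c-1)\,dP.$$
By Cauchy's estimates, the first term is at most $|q|\,J!\,(\sqrt m/\epsilon)^J\sup_{\mathbb D}|f|$ in modulus. The second is at most $Bs^\rho\|q(\phi)\|_1$, and the third at most $b\|w-q(\phi)\|_1$. Take expectations and use (2), (8), (9) and $J!\le J^J$. ∎

### A.3 Proof of Lemma 3

Let $f$ be smooth and compactly supported, with $\mathbb Ef(X_1+\dots+X_{l+1})^2\le1$. By duality, it suffices to bound $\int gu\,dP$, where
$$u(x)=\mathbb Ef(x+X_2+\dots+X_{l+1}).$$

There is a polynomial $q$ of degree less than $J$ such that $\int\partial^\nu(u-q)\,dP=0$ for all $|\nu|<J$, because these equations are triangular in its coefficients. Applying the Poincaré inequality $J$ times gives
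$$\Big(\int gu\,dP\Big)^2\le\|g\|_2^2\,\|u-q\|_2^2\le\|g\|_2^2\,C_P^J\int|\nabla^Ju|^2dP,$$
where $|\nabla^Ju|$ is the Euclidean norm of the tensor of derivatives.

From $X_2,\dots,X_{l+1}$ form $l'=\lfloor l/a\rfloor$ sums $Z_1,\dots,Z_{l'}$ over disjoint groups of $a$ terms. Let $\sigma$ be the score of $P^{*a}$, so that $\mathbb E\sigma(Z_1)=0$ and $I=\mathbb E|\sigma(Z_1)|^2<\infty$.

Suppose $l'\ge J$. For any $t_1<\dots<t_J$, integration by parts in $Z_{t_1},\dots,Z_{t_J}$ gives
$$\nabla^Ju(x)=(-1)^J\,\mathbb E\big\{f(x+X_2+\dots+X_{l+1})\,\sigma(Z_{t_1})\otimes\dots\otimes\sigma(Z_{t_J})\big\}.$$
Tensors from different index sets are orthogonal in $L^2$, and each has squared norm $I^J$. Average over all index sets, apply Cauchy–Schwarz and integrate over $x$ to obtain
$$\int|\nabla^Ju|^2dP\le I^J\binom{l'}{J}^{-1}\le\Big(\frac{2aIJ}{l}\Big)^J.$$

If $l'<J$, then $l<aJ$, and the lemma follows from Jensen's inequality with $C\ge a$. ∎

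### A.4 Proof of Lemma 4

The law of $M$ does not depend on $g$. We may therefore condition on $V_*=v$ and average the squared Hellinger distance at the end.

Under (7), $(X_t,V_t)$ has density $1+g(x)\psi'(v)$ with respect to $P$ times Lebesgue measure. Given $V_*=v$, the date $T$ is uniform. Given $T$ as well, the $X_t$ are independent with laws $(1+a_tg)P$, where
$$a_T=\psi'(v),\qquad a_t=-\frac{\psi(v)}{1-v}\quad(t\ne T).$$
Since $\psi(v)\le\min(v,1-v)$,
$$|a_t|\le1,\qquad \sum_t|a_t|\le(1+2mv)\mathbf 1\{v\le s_0\}. \tag{10}$$

Change the laws of the days one at a time, from $P$ to $(1+a_tg)P$. We claim that step $t$ changes the law of the record by at most $Ca_t^2\|g\|_2^2\,\omega$ in $H^2$.

**Dated record.** The claim follows from $H^2\le\chi^2$, where $\chi^2$ here denotes the chi-square divergence.

**The other records.** Both are equivalent to sums over days. For the undated record, exchangeability makes the point measure $\sum_t\delta_{X_t}$ sufficient.

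At step $t$, each other day has a law that dominates $(1-b)P$. It can thus be generated by drawing from $P$ with probability $1-b$, and from a remainder law otherwise. Reveal which days were drawn from $P$, together with the values on the remaining days other than $t$. This can only increase $H^2$, and the revealed variables have the same law before and after the step.

What is left is the sum over day $t$ and $l\sim\mathrm{Bin}(m-1,1-b)$ further days with law $P$. Its likelihood ratio is $1+a_t\,\mathbb E\{g(X_t)\mid\text{sum}\}$.

For the point measure, this conditional expectation is the mean of $l+1$ values of $g$. The step therefore costs at most
$$a_t^2\|g\|_2^2\,\mathbb E\frac1{l+1}\le\frac{a_t^2\|g\|_2^2}{(1-b)m}.$$

For the average, put $\bar l=\mathbb El\ge(1-b)m/2$. On $\{l\ge\bar l/2\}$ apply Lemma 3. On the complement use Jensen's inequality and the Chernoff bound
$$\Pr(l<\bar l/2)\le e^{-\bar l/8}\le(8J/\bar l)^J.$$
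The step costs at most $a_t^2\|g\|_2^2(CJ/m)^J$, which proves the claim.

**Summing the steps.** The triangle inequality for $H$ and (10) give
$$H^2(\mathbb P_g,\mathbb P_0)\le C\|g\|_2^2\,\omega\;\mathbb E\big[(1+2mV_*)^2\mathbf 1\{V_*\le s_0\}\big].$$
The expectation is at most $13$, by comparison with an exponential variable. When $ms_0\le1$, it is also at most $9\Pr(V_*\le s_0)\le9ms_0$. ∎
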